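# Counterfactual Causality on a Lost Play against an Unknown Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parreaux, Piribauer and Baier call a set of states $C$ a counterfactual cause of a failure if the executions that avoid $C$ and are closest to the actual one do not fail. In a game, this definition applies to a lost play once the opponent's whole strategy is given. An observer, however, sees only the moves that were made. This paper asks how much of the verdict is determined by the play and by the probabilities of the opponent's moves. Many distributions over history-dependent strategies produce the same move probabilities, so the probability that $C$ is a cause ranges over an interval.

For acyclic reachability and safety games, we determine this interval exactly. It can be computed in polynomial time for the prefix and Hamming distances. Edit distances with fixed rational metric costs obey a dichotomy: the interval is computable in polynomial time if at most one letter can be deleted at finite cost, and otherwise it is PSPACE-hard to tell whether an endpoint is 0 or 1. Two independence assumptions on the opponent turn the tractable cases into an NP-hard and a PosSLP-complete problem, respectively. For a finite play in a game with cycles, whether $C$ is a cause under some, or under all, strategies compatible with the play is decidable in polynomial time for the prefix and generalized Hamming distances. For the latter distance, deciding whether the probability can be 1 is Positivity-hard.

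## 1 Introduction

A counterexample shows that a system can fail, but it does not say which of its steps mattered. Following Lewis [13] and Groce et al. [8], Parreaux, Piribauer and Baier [16] answer this question with a distance function on executions. A set of states $C$ is a cause of the failure if it can be avoided and all closest executions avoiding it succeed. They check this condition in transition systems in polynomial time for the prefix, Hamming and Levenshtein distances.

#### Causes on a single play

As noted in [16, Section 4], the definition also covers a lost play of a game, since fixing the opponent's strategy leaves a transition system. The authors regard the need for this strategy as a serious drawback. They turn to a different notion, which explains why an entire strategy of the player loses.

We keep the play and drop the assumption. Often all we have is the record of one failure and a statistical description of the environment. *What do these data tell us about whether $C$ was a cause?*

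**Example 1.** A driver takes a road through a district $C$, where delay is unavoidable, and arrives late. There are two other roads. On the more similar one, she is on time with probability $0.3$, late with probability $0.2$, and diverted into $C$ with probability $0.5$. On the less similar one, she is on time with probability $0.6$ and late otherwise.

The district was a cause if, on that day, the first alternative would have been on time, or it would have been diverted and the second would have been on time. She can take only one road per day, so no experiment reveals how the roads are correlated. The probability that $C$ was a cause can be any number in $[0.4,\,0.8]$. ⌟

In a game, such alternatives are nested and exponentially many, and each overrides those that are farther away. The interval is described by a linear program with one variable per opponent strategy, of which there can be doubly exponentially many. Our main result solves this program by a recursion.

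#### Contributions

We call $C$ a *possible* or *certain* cause if it is a cause under some or under all opponent strategies that are compatible with the play.

- For acyclic games and any distance, we give the sharp bounds on the probability that $C$ is a cause (Sec. 3.2). For the prefix and Hamming distances, they are computable in polynomial time (Sec. 3.3).
- For acyclic games, we classify all edit distances with fixed rational metric costs (Sec. 3.3). The Levenshtein distance is on the PSPACE-hard side, already with two labels.
- We show that it is NP-hard to compute the upper bound if the opponent is memoryless with independent noise in different steps. If all histories are independent, the probability is unique, but comparing it with a threshold is PosSLP-complete for the distances that are otherwise tractable (Sec. 3.4).
- For finite plays in games with cycles, possible and certain causes remain checkable in polynomial time for the prefix and generalized Hamming distances. The quantitative problem becomes Positivity-hard for the generalized Hamming and Levenshtein distances (Sec. 4).

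| distance | acyclic: possible, certain | acyclic: sharp bounds | cycles: possible, certain | cycles: probability can be 1 |
|---|---|---|---|---|
| prefix | in P (Thm. 7) | polynomial time (Thm. 7) | in P (Thm. 13) | not settled here |
| Hamming | in P (Thm. 7) | polynomial time (Thm. 7) | in P (Thm. 13) | Positivity-hard (Prop. 14) |
| Levenshtein | PSPACE-complete (Thm. 8) | polynomial space, PSPACE-hard (Thm. 8) | PSPACE-hard (Thm. 8) | Positivity-hard (Prop. 14) |

*Table 1: Complexity of causality on a play when the opponent's strategy is unknown.*

#### Related work

Averaging a causal verdict over an unknown context underlies the degree of blame of Chockler and Halpern [5]. Optimizing over all mechanisms that fit the data goes back to Balke and Pearl [3] and was developed in general form in [20]. Tian and Pearl [19] give sharp bounds on probabilities of causation for one binary decision, and Shu and Li [18] treat multi-valued versions. Example 10 recovers one of the Tian–Pearl intervals from our recursion.

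For sequential models, Oberst and Sontag [14] fix one mechanism, while Haugh and Singal [9] obtain bounds by polynomial optimization. The closest efficient results are those of Lally, Kazemi and Paoletti [12], who derive tight bounds on counterfactual transition probabilities in Markov decision processes, and of Zhou and Sun [21], who obtain sharp attribution bounds along causal chains by backward recursion. These works compare the actual run with the run under a specified intervention or policy. In our problem, the unknown mechanism itself determines which counterfactual plays are closest. The event of interest therefore depends jointly on exponentially many counterfactual worlds.

Our admissible mechanisms are the mixed strategies that are equivalent to a given behavioural strategy in the sense of Kuhn [10]. The coupling arguments are related to classical work on extremes of dependent variables [11] and on competing risks [17]. Bringmann and Künnemann [4] classify edit costs for a different problem, the comparison of two given words. We know of no earlier treatment of the causes of [16] under an unknown opponent strategy.

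## 2 Preliminaries

*Games.* A game $\mathcal G$ is a finite directed graph with vertex set $V$, an initial vertex and a labeling $L\colon V\to\Sigma$. Each non-terminal vertex belongs to the player $\Pi$ or to the opponent. Some terminal vertices are targets, and $\Pi$ wants either to reach a target or to avoid all targets.

A *history* is a finite path from the initial vertex, and a *play* is a maximal path from it. The words *won* and *lost* always refer to $\Pi$. All infinite plays have the same outcome. In constructions, we simply declare terminal vertices won or lost, and unassigned vertices belong to $\Pi$. A game is *layered* if all plays have the same finite length.

A *strategy* $\mu$ of the opponent selects a successor after every history that ends in one of his vertices. Histories and plays that follow these selections are *$\mu$-histories* and *$\mu$-plays*.

*Distances.* Plays are compared through their traces, that is, their label sequences. The *prefix distance* $d_{\rm pref}$ is $0$ for equal traces and otherwise $2^{-\ell}$, where $\ell$ is the length of the longest common prefix. We write $d_{\rm Hamm}$ for the *generalized Hamming distance* of [16]. It is the number of mismatches at common positions plus the difference of the lengths. In particular, a finite and an infinite trace have distance $\infty$.

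Let $c$ be a metric on $\Sigma\cup\{\varepsilon\}$ with values in $\mathbb Q_{\ge0}\cup\{\infty\}$. An *edit sequence* for words $u,w$ is a sequence of pairs over $\Sigma\cup\{\varepsilon\}$, other than $(\varepsilon,\varepsilon)$, whose first components spell $u$ and whose second components spell $w$. The *edit distance* $d_c(u,w)$ is the least total $c$-cost of such a sequence. The Levenshtein distance $d_{\rm Lev}$ arises when distinct symbols are at distance $1$.

*Two numerical problems.* PosSLP asks whether a circuit over $+,-,\times$ with input $1$ computes a positive integer. It is not known to be in NP [2]. Positivity asks whether all terms of a rational linear recurrence sequence are nonnegative. Its decidability is a long-standing question [15].

## 3 Counterfactual causes in acyclic games

### 3.1 Definition

Fix a game $\mathcal G$, a set $C$ of non-target vertices, a finite lost play $\pi$ that visits $C$, and a distance $d$. An opponent strategy $\mu$ is *compatible* if $\pi$ is a $\mu$-play.

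**Definition 2.** The set $C$ is a *cause under* a compatible strategy $\mu$ if

1. some $\mu$-play avoids $C$, and
2. among the $\mu$-plays avoiding $C$, all those of least distance to $\pi$ are won.

It is a *possible cause* if this holds for some compatible $\mu$, and a *certain cause* if it holds for all of them.

Conditions 1 and 2 are the definition of [16], applied to the $\mu$-plays.

Now let every opponent vertex carry a distribution on its successors, with positive rational probabilities. This turns $\mathcal G$ into a Markov decision process. For a history $h$, let $p(h)$ be the product of the probabilities of the opponent's moves in $h$.

**Definition 3.** A *model* is a probability distribution $\nu$ on opponent strategies such that
$$\nu\{\mu: h\text{ is a }\mu\text{-history}\}=p(h)\qquad\text{for every history }h.$$
Its *probability of causation* is
$$\mathrm{PC}(\nu)=\nu\{\mu:\mu\text{ is compatible and }C\text{ is a cause under }\mu\}\,/\,p(\pi).$$

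Thus models are exactly the distributions that produce the prescribed statistics against every strategy of $\Pi$. One of them is the *independent model* $\nu_{\rm ind}$, which draws the move after each history independently.

For the rest of Section 3, games are acyclic. The models then form a polytope on which $\mathrm{PC}$ is linear, so its values form an interval $[\mathrm{PC}^-,\mathrm{PC}^+]$. Since $\nu_{\rm ind}$ gives every strategy positive probability,
$$C\text{ is a possible cause}\iff \mathrm{PC}^+>0,\qquad C\text{ is a certain cause}\iff \mathrm{PC}^-=1. \tag{1}$$

### 3.2 Sharp bounds on the probability of causation

We solve a more general problem. A *ranked tree* is a finite game tree with probabilities as above whose leaves carry ranks in $\{0,\dots,R\}$. We call the nodes of $\Pi$ *choice nodes* and those of the opponent *chance nodes*. For a strategy $\mu$ in the subtree at $h$, let $X_h(\mu)$ be the least rank reached by a $\mu$-play from $h$. Given a set $S$ of ranks, we want to maximize $\Pr(X_h\in S)$ over all models.

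At a choice node, $X_h$ is a minimum of variables that can be coupled arbitrarily. We need the following elementary fact, for which we claim no novelty.

**Lemma 4.** *Let $f,f_1,\dots,f_m$ be distributions on $\{0,\dots,R\}$ with distribution functions $F,F_1,\dots,F_m$. Suppose that $f\le\sum_i f_i$ and $F\ge F_i$ for all $i$, pointwise. Then there are jointly distributed variables $X_i\sim f_i$ with $\min_i X_i\sim f$.*

*Proof.* Write $f=\sum_i g_i$ with $0\le g_i\le f_i$, and draw $(X,I)$ with $\Pr(X=t,I=i)=g_i(t)$.

Fix $j$. On the event $I=j$, put $X_j=X$. On the event $I\ne j$, the variable $X$ has the subdistribution $f-g_j$. This has the same mass as $f_j-g_j$, and its cumulative sums are at least as large. Matching quantiles gives a randomized map that carries $f-g_j$ to $f_j-g_j$ and never decreases its argument. Obtain $X_j$ by applying this map to $X$.

Then $X_j\sim f_j$ and $X_j\ge X=X_I$ for every $j$. ∎

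For each node $h$, we define functions $A_h,B_h$ on $\{-1,\dots,R\}$. Below, $A_i,B_i$ denote the functions of the children of $h$, and brackets denote indicators.

- At a leaf of rank $k$, let $A_h(t)=[k\le t,\ k\in S]$ and $B_h(t)=[k\le t,\ k\notin S]$.
- At a chance node with probabilities $P_i$, let $A_h=\sum_iP_iA_i$ and $B_h=\sum_iP_iB_i$.
- At a choice node, put $\hat A=\sum_iA_i$ and $D_i=B_i-\sum_{j\ne i}A_j$, and let
$$B_h(t)=\max_{-1\le s\le t}\ \max_i D_i(s),\qquad A_h(t)=\min\{\hat A(t),\,1-B_h(t)\}. \tag{2}$$

All these functions vanish at $-1$. One might expect a trade-off, since a model that is good for one range of ranks could be bad for another. The next theorem shows that a single model is optimal for all thresholds at once.

**Theorem 5.** *Let $h$ be a node of a ranked tree. Every model of the subtree at $h$ satisfies, for all $t$,*
$$\Pr(X_h\le t,\ X_h\in S)\le A_h(t),\qquad \Pr(X_h\le t,\ X_h\notin S)\ge B_h(t). \tag{3}$$
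*There is one model for which all these inequalities are equalities. In particular, the maximum of $\Pr(X_h\in S)$ is $A_h(R)$.*

*Proof.* We use induction on the height. Leaves are immediate. We write $X_i$ for the variable of the $i$-th child.

*Chance nodes.* Condition a model on the selection of child $i$. Its restriction to that child's subtree is again a model, and $X_h=X_i$. Averaging gives (3). For equality, select the child with the prescribed probabilities and, independently, draw strategies in the subtrees from their extremal models.

*Choice nodes: the inequalities.* A distribution on strategies is a model exactly when its marginal on each child's subtree is one. Moreover, $X_h=\min_iX_i$.

Let $s\le t$. Suppose that $X_i\le s$ and $X_i\notin S$, and that no $X_j$ with $j\ne i$ lies in $S\cap[0,s]$. Then $X_h\le s$ and $X_h\notin S$. By induction and the union bound, this happens with probability at least $D_i(s)$. This proves the second inequality.

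If $X_h\in S\cap[0,t]$, then some $X_i$ lies in this set, which has probability at most $\hat A(t)$. Since the two events in (3) are disjoint, $1-B_h(t)$ is an upper bound as well. This proves the first inequality.

*Choice nodes: equality.* Let $f_i$ be the distribution of $X_i$ in the extremal model of child $i$. Its distribution function is $F_i=A_i+B_i$, and $D_i=F_i-\hat A$. Put $F=A_h+B_h$ and $f(t)=F(t)-F(t-1)$. We examine the step from $t-1$ to $t$.

If $t\in S$, then no $B_i$ changes and no $D_i$ increases. Hence $B_h(t)=B_h(t-1)$. Since $\hat A$ increases by $\sum_if_i(t)$, formula (2) gives
$$0\le A_h(t)-A_h(t-1)\le\textstyle\sum_if_i(t).$$

If $t\notin S$, then $\hat A$ does not change and $D_i$ increases by $f_i(t)$. Hence
$$0\le B_h(t)-B_h(t-1)\le\max_if_i(t).$$
We claim that $A_h(t)=A_h(t-1)$. This is clear if $B_h$ does not change. Otherwise, for some $i$,
$$B_h(t-1)<B_h(t)=F_i(t)-\hat A(t)\le1-\hat A(t),$$
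so both $A_h(t)$ and $A_h(t-1)$ equal $\hat A(t)$.

Thus $0\le f\le\sum_if_i$, and $A_h$ and $B_h$ are the cumulative sums of $f$ inside and outside $S$. Furthermore,
$$F=\min\{\hat A+B_h,\,1\}\ge\min\{\hat A+D_i,\,1\}=F_i .$$
In particular, $F(R)=1$, so $f$ is a distribution.

Lemma 4 gives a coupling of the $f_i$ whose minimum has distribution $f$. Draw $(x_1,\dots,x_m)$ from it. In the subtree of child $i$, draw a strategy from the extremal model conditioned on $X_i=x_i$. The marginals are the extremal models, so the result is a model, and $X_h\sim f$. ∎

To apply the theorem, unfold $\mathcal G$ into its tree of histories. Whenever the opponent moves after a prefix of $\pi$, replace each child that leaves $\pi$ by a leaf of rank $0$. Let $\delta_1<\dots<\delta_r$ be a list that contains the distances to $\pi$ of all plays avoiding $C$. Rank the remaining plays as follows:

- a play avoiding $C$ at distance $\delta_k$ has rank $2k-1$ if it is lost, and $2k$ if it is won;
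- a play visiting $C$ has rank $R=2r+1$.

Let $A^+$ and $A^-$ be the values $A_{\rm root}(R)$ for $S^+=\{2,4,\dots,2r\}$ and $S^-=\{1,3,\dots,2r+1\}$, respectively.

**Theorem 6.** *For every acyclic game and every distance,*
$$\mathrm{PC}^-=1-\frac{A^-}{p(\pi)},\qquad \mathrm{PC}^+=\frac{A^+}{p(\pi)} .$$

*Proof.* Models of $\mathcal G$ restrict to models of the pruned tree. Conversely, every model of the pruned tree extends to $\mathcal G$ by independent choices in the removed subtrees.

A strategy reaches a leaf of rank $0$ exactly when it is incompatible. For a compatible strategy, the least rank is even exactly when $C$ can be avoided and all closest avoiding plays are won. Hence, for every model,
$$\Pr(X_{\rm root}\in S^+)=p(\pi)\,\mathrm{PC}(\nu),\qquad \Pr(X_{\rm root}\in S^-)=p(\pi)\,(1-\mathrm{PC}(\nu)).$$
Maximize each of these by Theorem 5. ∎

### 3.3 Computing the bounds

#### Prefix and Hamming distance

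Call a distance *incremental* if the following can be done in polynomial time. Given the label set, a word $u$ and a number $N$ in unary, construct a deterministic automaton with outputs on its states that outputs $d(u,w)$ after reading any word $w$ of length at most $N$.

The prefix distance is incremental, since it suffices to store the position and the length of the common prefix. For the Hamming distance, store the position and the number of mismatches.

**Theorem 7.** *For acyclic games and any incremental distance, in particular $d_{\rm pref}$ and $d_{\rm Hamm}$, the bounds $\mathrm{PC}^-$ and $\mathrm{PC}^+$ are computable in polynomial time. Possible and certain causes can be checked in polynomial time.*

*Proof.* Construct the automaton for $L(\pi)$ and $N=|V|$, and use its sorted outputs as the list $\delta_1,\dots,\delta_r$. Apart from the leaves of rank $0$, the ranked subtree at a history depends only on its last vertex, the automaton state, whether it has visited $C$, and whether it is a prefix of $\pi$. So there are polynomially many different subtrees, and the recursion takes polynomially many operations.

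Let $Q$ be the product of the denominators of the probabilities. Formula (2) involves no multiplication. By induction, the values at a node of height $\ell\le|V|$ are therefore multiples of $Q^{-\ell}$. They lie in $[0,1]$, so they have polynomial bit length. The last claim follows from (1), using arbitrary positive probabilities. ∎

#### Levenshtein distance and other edit distances

Fix an alphabet $\Sigma$ and a cost metric $c$ as in Section 2. A letter $x$ is *deletable* if $c(x,\varepsilon)<\infty$.

**Theorem 8.** *Consider acyclic games labeled by $\Sigma$, with the distance $d_c$.*

1. *If at most one letter is deletable, then $d_c$ is incremental, so Theorem 7 applies.*
2. *Otherwise, checking possible causes and checking certain causes are PSPACE-complete. Both $\mathrm{PC}^-$ and $\mathrm{PC}^+$ are computable in polynomial space, and for each it is PSPACE-hard to distinguish the value $0$ from the value $1$.*

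We first prepare an encoding that works for all metrics in case 2. It uses the familiar device of padding to express substring matching. Related encodings of vectors by gaps appear in [6].

Let $a\ne b$ be deletable, and put $\alpha=c(a,\varepsilon)$, $\beta=c(b,\varepsilon)$ and $\gamma=c(a,b)$. We may assume $\alpha\ge\beta$. We have $0<\gamma\le\alpha+\beta$. Let $\eta=\min\{\beta,\gamma\}>0$.

Let $\varphi$ be a DNF formula in $n$ variables with $m\ge1$ consistent terms. Order the literals as $x_1,\neg x_1,\dots,x_n,\neg x_n$. Represent the $j$-th term by the indicator vector $t_j\in\{0,1\}^{2n}$ of its literals, and an assignment $x$ by the indicator vector $z(x)$ of its true literals. Then $x\models\varphi$ iff $t_j\le z(x)$ for some $j$. Define
$$\langle z\rangle=a\,b^{z_1}a\,b^{z_2}\cdots a\,b^{z_{2n}}a,\qquad U=bb\langle t_1\rangle\,bb\langle t_2\rangle\cdots bb\langle t_m\rangle,\qquad W(x)=b^{|U|}\langle z(x)\rangle\, b^{|U|}.$$
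Fix an assignment $x^*$ that satisfies the first term. If $\beta\le\gamma$, let $W^\circ=W(x^*)\,b$. Otherwise, obtain $W^\circ$ from $W(x^*)$ by replacing one $a$ with $b$.

**Lemma 9.** *There is a number $K$ such that $d_c(U,W(x))=K$ if $x\models\varphi$, and $d_c(U,W(x))\ge K+\eta$ otherwise. Moreover, $d_c(U,W^\circ)=K+\eta$.*

*Proof.* Put $\psi(\varepsilon)=0$, $\psi(b)=\beta$ and $\psi(a)=\beta-\gamma$, and extend $\psi$ additively to words. All $W(x)$ have the same letter counts, so $K=\psi(W(x))-\psi(U)$ does not depend on $x$.

Define the *slack* of a pair $(y,y')$ as $c(y,y')+\psi(y)-\psi(y')$. The cost of an edit sequence for $U$ and a word $W$ is $\psi(W)-\psi(U)$ plus its total slack. The slacks are nonnegative:

| pair | $(a,a),(b,b),(a,b),(\varepsilon,b)$ | $(a,\varepsilon)$ | $(\varepsilon,a)$ | $(b,a)$ | $(b,\varepsilon)$ |
|---|---|---|---|---|---|
| slack | $0$ | $\alpha+\beta-\gamma$ | $\alpha-\beta+\gamma$ | $2\gamma$ | $2\beta$ |

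The last three are at least $\eta$.

Suppose $t_j\le z(x)$. We obtain $W(x)$ from $U$ by replacing every $a$ outside the block $\langle t_j\rangle$ with $b$ and inserting further letters $b$. This has slack $0$, so the distance is $K$.

Conversely, consider an edit sequence for $U$ and $W(x)$ with slack below $\eta$. It aligns every $a$ of $W(x)$ with an $a$ of $U$, and every $b$ of $U$ with a $b$ of $W(x)$. So the partners of the $i$-th and $(i+1)$-st $a$ of $W(x)$ enclose at most $z(x)_i\le1$ letters $b$. Blocks of $U$ are separated by $bb$, so all partners lie in one block $\langle t_j\rangle$. This block has exactly $2n+1$ letters $a$, and hence all of them are partners. It follows that $t_j\le z(x)$.

Finally, $\psi(W^\circ)-\psi(U)=K+\eta$. Take the sequence of slack $0$ constructed for $W(x^*)$, and either append $(\varepsilon,b)$ or turn the appropriate pair $(a,a)$ into $(a,b)$. This gives a sequence of slack $0$ for $W^\circ$. ∎

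*Proof of Theorem 8.* (1) Suppose that $e$ is the only deletable letter. The triangle inequality gives $c(e,x)=\infty$ for all other letters $x$. An edit sequence of finite cost must therefore align the non-deletable letters of the two words with one another, in order. If their numbers differ, the distance is infinite. Otherwise,
$$d_c\big(e^{k_0}x_1e^{k_1}\cdots x_me^{k_m},\ e^{l_0}y_1e^{l_1}\cdots y_me^{l_m}\big)=\sum_ic(x_i,y_i)+c(e,\varepsilon)\sum_i|k_i-l_i| .$$
If no letter is deletable, the second sum is absent. An automaton stores the number of non-deletable letters read, the length of the current run of $e$, and the accumulated cost. Since $c$ is fixed, each takes polynomially many values.

(2) *Upper bounds.* All finite distances are multiples of a fixed rational and are $O(|V|)$. So there are polynomially many ranks, and the rank of a play is computable in polynomial time. Evaluate the recursion depth first on the tree of histories. The depth is at most $|V|$, and all numbers have polynomial length as before. This uses polynomial space.

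*Lower bounds.* Take a quantified Boolean formula $Q_1x_1\cdots Q_nx_n\,\varphi$ with $\varphi$ as above and $k\ge1$ universal quantifiers. Deciding its truth is PSPACE-complete. We build two games. In both, the initial vertex belongs to $\Pi$, is labeled $b$, and starts three otherwise disjoint branches.

- The *observed branch* is the lost play $\pi$, with trace $U$. Its second vertex belongs to the opponent and is the only element of $C$. There, the play continues along $\pi$ with probability $2^{-k}$ and otherwise moves to a fresh terminal vertex.
- The *formula branch* has one play with trace $W(x)$ for each assignment $x$. The variable $x_i$ is set at a vertex labeled $a$, from which two paths with labels $ba$ and $ab$ lead to a common vertex labeled $a$. Existential variables are set by $\Pi$. Universal ones are set by the opponent, with probabilities $\frac12$.
- The *reference branch* is a single play.

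In the first game, the formula plays are won, and the reference play is lost and has trace $W^\circ$. By Lemma 9, $C$ is a cause under a compatible $\mu$ iff some $\mu$-play of the formula branch satisfies $\varphi$.

In the second game, the formula plays are lost, and the reference play is won and has trace $W(x^*)$. Here $C$ is a cause under a compatible $\mu$ iff no $\mu$-play of the formula branch satisfies $\varphi$.

If the quantified formula is true, every $\mu$ admits a satisfying play. Then $\mathrm{PC}^-=1$ in the first game and $\mathrm{PC}^+=0$ in the second.

If it is false, some strategy $\mu_0$ admits no satisfying play. Draw $y\in\{0,1\}^k$ uniformly. At the $i$-th universal variable, follow $\mu_0$ if $y_i=0$ and make the opposite move otherwise. In the observed branch, continue along $\pi$ iff $y=0$. A history in the formula branch with $i$ universal moves is consistent with exactly one value of $(y_1,\dots,y_i)$, so this is a model. Conditioned on compatibility, it plays $\mu_0$ in the formula branch. Hence $\mathrm{PC}^-=0$ in the first game and $\mathrm{PC}^+=1$ in the second. Together with (1), this proves all lower bounds. ∎

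### 3.4 Relation to structural causal models

An opponent strategy plays the role of the context of a structural causal model, since it fixes the response to every intervention of $\Pi$. For a single decision, Theorem 6 gives a known interval.

**Example 10.** Let $\Pi$ choose between a chance vertex in $C$, which loses with probability $q$, and one outside $C$, which loses with probability $q'$. Let all labels be equal. The first child has ranks $0$ and $3$ with probabilities $1-q$ and $q$. The second has ranks $1$ and $2$ with probabilities $q'$ and $1-q'$. Formula (2) gives $A^+=\min\{q,1-q'\}$ and $A^-=\min\{q,q'\}$. The interval is
$$\Big[\max\{0,\,1-q'/q\},\ \min\{1,\,(1-q')/q\}\Big].$$
These are the bounds of Tian and Pearl [19] on the probability of necessity under exogeneity. ⌟

Work on Markov decision processes usually restricts the mechanism [12, 14]. In a layered game, call a model *Markovian* if it uses only memoryless strategies and the decisions on different layers are independent. Our interval contains the values of all these models. Optimizing over them alone is harder.

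Both reductions below produce layered games with a single label, so all distances are $0$. Then $C$ is a cause iff there are $\mu$-plays avoiding $C$ and all of them are won. At the initial vertex, $\Pi$ chooses between a gadget and the observed play, a path through $C$ with $p(\pi)=1$.

**Proposition 11.** *Given a rational $\theta$, it is NP-hard to decide whether some Markovian model has $\mathrm{PC}\ge\theta$, even in layered games with one label.*

*Proof.* We reduce from Max-Cut on a graph $H$ with edge set $E\neq\emptyset$. In the gadget, the opponent selects an edge uniformly, and $\Pi$ moves to one of its endpoints $i$. There, the opponent moves with equal probability into $C$ or onto a path to a won terminal. Let $Y_i$ indicate the second move.

In a Markovian model, $(Y_i)_i$ is independent of the edge and may have any distribution with fair marginals. Therefore
$$\mathrm{PC}=\frac1{|E|}\sum_{ij\in E}\Pr(Y_i=1\text{ or }Y_j=1)=\frac12+\frac1{2|E|}\sum_{ij\in E}\Pr(Y_i\ne Y_j).$$
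The last sum is at most the size of a maximum cut. Equality holds for the uniform mixture of a maximum cut and its complement. ∎

Alternatively, one can commit to the model $\nu_{\rm ind}$. The hardness proof below adapts the simulation of arithmetic by products and averages due to Etessami and Yannakakis [7].

**Proposition 12.** *For acyclic games and any incremental distance, deciding $\mathrm{PC}(\nu_{\rm ind})>\theta$ is polynomial-time equivalent to PosSLP. Hardness holds for $\theta=\frac12$ and layered games with one label.*

*Proof.* Under $\nu_{\rm ind}$, the value $\Pr(X_h>t)$ is the product of the children's values at a choice node and their weighted average at a chance node. Sharing subtrees as in Theorem 7 gives a polynomial-size arithmetic circuit with rational constants for $\mathrm{PC}(\nu_{\rm ind})-\theta$. Keeping numerators and positive denominators separately reduces its positivity to PosSLP.

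Conversely, take a PosSLP instance. We represent each gate as $(x-y)/s$ with $s>0$, where $x,y,s$ are computed from $0$ and $1$ by products and the average $u\oplus v=(u+v)/2$. The input is $(x,y,s)=(1,0,1)$, and negation swaps $x$ and $y$. Sums and products are represented by
$$(x_1s_2\oplus x_2s_1,\ \ y_1s_2\oplus y_2s_1,\ \ s_1s_2\oplus0),\qquad(x_1x_2\oplus y_1y_2,\ \ x_1y_2\oplus x_2y_1,\ \ s_1s_2\oplus0).$$
The output is positive iff its triple satisfies $x>y$.

Read this circuit as a game, with products as choice vertices and averages as fair chance vertices. Subdivide edges to remove parallel edges and to make the game layered. Under $\nu_{\rm ind}$, the value of a gate is the probability that all $\mu$-plays from it reach an input $1$.

The gadget tosses a fair coin between two copies. In the copy for $x$, inputs $1$ lead to won terminals and inputs $0$ to lost ones, so $C$ is a cause with probability $x$. In the copy for $y$, inputs $1$ belong to $C$ and inputs $0$ lead to won terminals, so $C$ is a cause with probability $1-y$. Thus $\mathrm{PC}(\nu_{\rm ind})=(1+x-y)/2$. ∎

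## 4 Counterfactual causes in games with cycles

We now allow arbitrary finite games. As in the algorithms of [16], the observed play is finite.

### 4.1 Possible and certain causes

**Theorem 13.** *For $d_{\rm pref}$ and $d_{\rm Hamm}$, possible and certain causes on a finite play can be checked in polynomial time in arbitrary finite games.*

*Proof.* Order the plays as in Section 3.2: by distance, with lost before won at equal distance, and with plays visiting $C$ last. The verdict depends only on the least $\mu$-play. We reduce to a finite ranked tree by cutting at the histories $h$ that have one more vertex than $\pi$. If $h$ visits $C$, it becomes a leaf of the largest rank.

Otherwise, let $h$ end in $v$. The position of a play through $h$ in our order is a monotone function of the *type* of its suffix from $v$. Suffixes that visit $C$ have the largest type $\top$. For $d_{\rm pref}$, the other types are $\text{lost}<\text{won}$. For $d_{\rm Hamm}$, they are the pairs $(k,o)$ of a number of steps $k\in\mathbb N\cup\{\infty\}$ and an outcome $o$, ordered lexicographically. Only one type with $k=\infty$ occurs.

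Let $O(v)$ be the set of types that are least among the $\mu$-plays from $v$ for some $\mu$. Decisions below different cut histories constrain neither one another nor $\pi$. We may therefore replace the subtree at $h$ by an opponent's choice among leaves, one for each type in $O(v)$.

*Long types can be omitted.* Call $(k,o)$ *long* if $|V|<k<\infty$. Suppose that $O(v)$ contains such a type. We make two observations.

First, $O(v)$ contains $(k',o)$ for some $k'\le|V|$. Indeed, a witnessing play repeats a vertex at positions $i<j$. After its prefix up to $i$, let the opponent behave as he did after its prefix up to $j$. The plays through the shorter prefix are then the old plays through the longer one, with a $C$-free segment of $j-i$ steps removed. All other plays are unchanged. The least type becomes $(k-j+i,o)$, and we repeat.

Second, $O(v)$ contains $\top$ or the infinite type. Otherwise, every opponent strategy would admit a finite play avoiding $C$. By determinacy of reachability games, $\Pi$ could force such a play within $|V|$ steps, which excludes long types.

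Now take any compatible strategy in the cut tree, and fix a least leaf that it reaches. If this leaf has a long type, shorten it by the first observation. Replace every other selected long type by a larger one, using the second. The fixed leaf remains least and keeps its outcome. So omitting long types does not change which verdicts occur.

*Computing the remaining types.* We have $\top\in O(v)$ iff the opponent can force a visit to $C$. For $d_{\rm pref}$, we have $\text{lost}\in O(v)$ iff some lost play from $v$ avoids $C$.

For the type won, let $Z$ be the set of vertices from which the opponent can ensure that the play visits $C$ or is won. Once $C$ is made terminal, $Z$ is the winning region of a reachability or safety game. We claim that $\text{won}\in O(v)$ iff some won play from $v$ stays in $Z\setminus C$. Every vertex on a witnessing play lies in $Z$, as the remainder of the witnessing strategy shows. Conversely, the opponent can follow such a play. If $\Pi$ leaves it, the new vertex is still in $Z$, and he switches to a strategy witnessing this. The infinite type for $d_{\rm Hamm}$ is handled in the same way, with "infinite" in place of "won".

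For a type $(k,o)$ with $k\le|V|$, unfold the game from $v$ for $|V|$ steps. Rank the finished plays by type and give unfinished histories the largest rank. With arbitrary positive probabilities, some strategy has its least rank in a set $S$ iff $A_{\rm root}(R)>0$. Theorem 5 thus decides membership in $O(v)$, in polynomial time when equal subtrees are shared.

The cut tree now has polynomially many ranks and polynomially many different subtrees. We add the leaves of rank $0$ and evaluate the recursion as in Theorem 7. The set $C$ is a possible cause iff $A^+>0$, and a certain cause iff $A^-=0$. ∎

### 4.2 The probability of causation

In games with cycles, a model is a Borel probability measure on the product space of strategies that satisfies Definition 3. The next reduction uses the standard technique of splitting states by sign; see [1] for related reductions to Markov chains.

**Proposition 14.** *For $d_{\rm Hamm}$ and $d_{\rm Lev}$, Positivity reduces in polynomial time to deciding whether a game with cycles has a model with $\mathrm{PC}=1$. One label suffices.*

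*Proof.* Write the sequence as $u_n=(M^ny)_1$ for a rational matrix $M$ and a rational vector $y$. Choose a rational $\lambda>0$ with $\lambda(|y_i|+\sum_j|M_{ij}|)<1$ for all $i$.

Build a Markov chain with states $(i,s)$ for $s\in\{+,-\}$, initial state $(1,+)$, and three exits $+$, $-$ and $0$. From $(i,s)$, it moves to $(j,\,s\cdot\operatorname{sgn}M_{ij})$ with probability $\lambda|M_{ij}|$, to the exit $s\cdot\operatorname{sgn}y_i$ with probability $\lambda|y_i|$, and otherwise to the exit $0$. The exit time $\tau\ge1$ is almost surely finite. By induction on $n$, the probabilities of $(i,+)$ and $(i,-)$ after $n$ steps differ by $\lambda^n(M^n)_{1i}$. Hence
$$\Pr(\tau=n+1,\ \text{exit }+)-\Pr(\tau=n+1,\ \text{exit }-)=\lambda^{n+1}u_n. \tag{4}$$

Let $\Pi$ choose between an observed play through $C$ with three vertices and two copies of the chain. Append paths to the exits so that the first copy ends in a won terminal after $T_1=\tau+[\text{exit }-]$ steps, and the second ends in a lost terminal after $T_2=\tau+1+[\text{exit }+]$ steps. With one label, the play through copy $i$ has distance $T_i-1$ to $\pi$. So, almost surely, $C$ is a cause iff $T_1\le T_2-1$.

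A strategy determines one run in each copy, and every coupling of the two runs arises from a model. By matching quantiles, a model with $\mathrm{PC}=1$ exists iff
$$\Pr(T_2-1>t)\ge\Pr(T_1>t)\qquad\text{for all }t\in\mathbb N.$$
For $t=0$, both sides are $1$. For $t=n+1$, their difference is the left-hand side of (4). So the condition holds iff $u_n\ge0$ for all $n$. ∎

## 5 Conclusion and Outlook

Distance-based causes can be assessed on a single play without knowing the opponent's strategy. In acyclic games, the play and the move probabilities determine an interval for the probability of causation, and recursion (2) gives its endpoints. The missing information separates distances that are all tractable in transition systems: the prefix and Hamming distances stay polynomial, while the Levenshtein distance becomes PSPACE-hard.

Several questions remain. For games with cycles, we have not determined the complexity of the sharp bounds for the prefix distance, and we have given no upper bound for the Levenshtein distance. It would also be useful to know which assumptions on the opponent narrow the interval without incurring the hardness of Propositions 11 and 12.
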